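\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{conj}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\LL}{\mathcal L}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\Vor}{\log\mathrm{Vor}}
\DeclareMathOperator{\tr}{tr}

\title{Gaussian Models with Semi-algebraic\\ Logarithmic Voronoi Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the logarithmic Voronoi cells of a Gaussian model can be described without logarithms. For any connected semi-algebraic model, the cells form a semi-algebraic family if and only if competing maximum likelihood estimates always have the same determinant. We classify the models with this property among all colored correlation models and all sign-symmetric covariance models. They are the products of ellipsoids and of non-reduced real bounded symmetric domains of rank two. For instance, the maximum likelihood estimator of a $p\times q$ cross-covariance matrix with known marginal covariances is semi-algebraic for real data exactly when $\min(p,q)=1$, and for complex or quaternionic data exactly when $\min(p,q)\le 2$. For correlation matrices with zeros prescribed by a graph, it is semi-algebraic exactly for disjoint unions of stars.
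\end{abstract}

\section{Introduction}

The logarithmic Voronoi cell at a point $\Sigma$ of a Gaussian model consists of the sample covariance matrices that have $\Sigma$ as a maximum likelihood estimate (MLE). These cells were introduced in \cite{AHeaton} for discrete models, and by Alexandr and Ho\c sten \cite{AH} for Gaussian models. The critical points of the log-likelihood are algebraic functions of the data, but choosing the best of them involves logarithms. Nevertheless, \cite[Section 5.1]{AH} gives one semi-algebraic formula for all cells of the bivariate correlation model, and \cite[Section 5.3]{AH} conjectures that the general cell for $3\times3$ correlation matrices is not semi-algebraic. Alexandr \cite{Al} recently found two discrete models whose cells have transcendental boundaries. For transcendence in Gaussian mixtures, see \cite{ADS}.

This paper asks which models behave like the bivariate one. We call the set of pairs $(\Sigma,S)$ with $S$ in the cell at $\Sigma$ the \emph{logarithmic Voronoi diagram}. It is the graph of the maximum likelihood estimator. We show that the diagram is semi-algebraic if and only if any two MLEs of the same data have equal determinants (Theorem \ref{thm:criterion}). If a smooth model with algebraic coefficients fails this test, then the cells at all algebraic points of an open set need transcendental coefficients (Proposition \ref{prop:arith}).

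Our main result concerns covariance models $\Theta=(I+\LL)\cap\PD_m$, where $\LL$ is a linear space of symmetric matrices. We treat two families.
\begin{itemize}
\item In a \emph{colored correlation model}, $\LL$ has a basis of entrywise nonnegative matrices with zero diagonal and disjoint supports. This covers every model obtained from the correlation matrices by setting some correlations equal to zero or to each other.
\item In a \emph{sign-symmetric model}, there is an orthogonal matrix $J$ with $JNJ^T=-N$ for all $N\in\LL$. This covers every model in which two random vectors have known covariances and their cross-covariance ranges over a linear space.
\end{itemize}
We say that $\LL$ is \emph{cube-closed} if $N^3\in\LL$ for all $N\in\LL$. It is \emph{decomposable} if $\LL=\LL'\oplus\LL''$ with nonzero summands such that $\LL'\LL''=0$. Its \emph{rank} is the largest number of distinct nonzero eigenvalues of $N^2$ for $N\in\LL$. It is \emph{reduced} if some nonzero element of $\LL$ is determined in $\LL$, up to a scalar, by its column space.

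\begin{theorem}\label{thm:main}
The logarithmic Voronoi diagram of a colored correlation model or a sign-symmetric model is semi-algebraic if and only if $\LL$ is cube-closed and each indecomposable summand of $\LL$ either has rank one, or has rank two and is not reduced.
\end{theorem}

A summand of rank one defines an ellipsoid. A summand of higher rank is a Jordan triple system (Lemma \ref{lem:peirce}) and the model is its unit ball, that is, a real bounded symmetric domain in the sense of \cite{Loos}. Section \ref{sec:bounded} shows that a semi-algebraic diagram forces $\LL$ to be cube-closed. Section \ref{sec:yes} proves that the listed models have semi-algebraic diagrams, and Section \ref{sec:no} excludes all the others. Both outcomes already occur for $3\times 3$ matrices.

\begin{example}\label{ex:intro}
Consider the two colored correlation models
$$\Theta_1=\left\{\begin{pmatrix}1&x_1&x_2\\x_1&1&0\\x_2&0&1\end{pmatrix}\succ0\right\},\qquad
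\Theta_2=\left\{\Sigma_x=\begin{pmatrix}1&x&x\\x&1&x\\x&x&1\end{pmatrix}\succ0\right\}.$$
The first is a disk. By Theorem \ref{thm:rank1} all its cells are spectrahedra, and the cell at $I$ is
$$\left\{S\succ0:\ s_{12}=s_{13}=0,\ \begin{pmatrix}s_{11}+s_{22}-1&s_{23}\\s_{23}&s_{11}+s_{33}-1\end{pmatrix}\succeq0\right\}.$$
The second is the equicorrelation model of \cite[Section 5.2]{AH}. Its cell at $I$ consists of the $S\succ0$ with $s_{12}+s_{13}+s_{23}=0$ and $\tr S\geq3\lambda^*$, where $\lambda^*$ is the least $\lambda$ such that
$$\log\big((1-x)^2(1+2x)\big)+\frac{6\lambda x^2}{(1-x)(1+2x)}\ \geq\ 0\qquad\text{for all }-\tfrac12<x<1.$$
The left side equals $(6\lambda-3)x^2-(6\lambda-2)x^3+O(x^4)$. The cubic term forces $\lambda^*>1/2$, so for the data $\lambda^*I$ the identity ties with some $\Sigma_x\neq I$. These two matrices have different determinants. If $\lambda^*$ were algebraic, then so would be the critical point $x$ and the nonzero number $\log\det\Sigma_x$. The Hermite--Lindemann theorem rules this out. Thus $\lambda^*$ is transcendental, and the diagram of $\Theta_2$ is not semi-algebraic, although this single cell is semi-algebraic over $\RR$.
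\end{example}

\section{Basics of logarithmic Voronoi diagrams}

In this paper a \emph{Gaussian model} is a nonempty connected semi-algebraic set $\Theta$ that is closed in the cone $\PD_m$ of positive definite matrices. We write $\langle A,B\rangle=\tr(AB)$. For $S\in\PD_m$, maximizing the likelihood is the same as minimizing
$$f(\Sigma,S)=\log\det\Sigma+\langle S,\Sigma^{-1}\rangle.$$
Let $\hat\Theta(S)$ be the set of minimizers on $\Theta$. The cell at $\Sigma$ and the diagram are
$$\Vor_\Theta(\Sigma)=\{S\in\PD_m:\Sigma\in\hat\Theta(S)\},\qquad \Gamma_\Theta=\{(\Sigma,S):\Sigma\in\hat\Theta(S)\}.$$
Each cell is convex and contains $\Sigma$. At a smooth point it lies in the \emph{log-normal spectrahedron} $\mathcal K_\Theta(\Sigma)$ of all $S\succ0$ for which $\Sigma$ is critical \cite[Section 2]{AH}. The sublevel sets of $f(\cdot,S)$ in $\PD_m$ are compact, locally uniformly in $S$. So $\hat\Theta(S)\ne\emptyset$, and the estimator is \emph{semicontinuous}: if $S_i\to S$ and $\Sigma_i\in\hat\Theta(S_i)$, then a subsequence of $(\Sigma_i)$ converges to a point of $\hat\Theta(S)$. We use standard facts on semi-algebraic sets from \cite{BCR}.

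\begin{definition}
A \emph{tie} is a pair of distinct points of $\hat\Theta(S)$ for some $S\in\PD_m$. The tie is \emph{balanced} if the two matrices have the same determinant.
\end{definition}

\begin{theorem}\label{thm:criterion}
The diagram of a Gaussian model is semi-algebraic if and only if all ties are balanced. In that case it is defined over every real closed field over which $\Theta$ is defined.
\end{theorem}

\begin{proof}
Suppose that all ties are balanced, and let $D(S)$ be the common determinant of the MLEs. By semicontinuity $D$ is continuous. Partition $\Theta$ into finitely many semi-algebraic manifolds. An MLE is critical on its piece, and on a piece of dimension $d$ this imposes $d$ independent affine conditions on $S$. So the critical pairs $(\Sigma,S)$ form a semi-algebraic set of dimension $\dim\PD_m$. The graph of $D$ therefore lies in the zero set of a nonzero polynomial. Over each open cell of a cylindrical decomposition, this zero set is a finite union of disjoint continuous graphs, and $D$ follows one of them. Taking closures shows that $D$ is semi-algebraic. Now $\hat\Theta(S)$ is the set of minimizers of $\langle S,\Sigma^{-1}\rangle$ on $\{\Sigma\in\Theta:\det\Sigma=D(S)\}$. Hence $\Gamma_\Theta$ is semi-algebraic, and no step has enlarged the field of definition.

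Conversely, let $\Gamma_\Theta$ be semi-algebraic. The pairs
$$\big(\langle S,\Sigma_2^{-1}-\Sigma_1^{-1}\rangle,\ \det\Sigma_1/\det\Sigma_2\big),\qquad S\in\PD_m,\quad \Sigma_1,\Sigma_2\in\hat\Theta(S),$$
form a semi-algebraic subset of the graph of $\exp$, and such a set is finite. Put $\Lambda(S)=\{\log\det\Sigma:\Sigma\in\hat\Theta(S)\}$. Then all differences of two elements of $\Lambda(S)$ lie in one finite set $G\ni0$, which does not depend on $S$. Choose $\delta>0$ smaller than all gaps in $G$.

Each $S_0$ is the center of an open ball $B\subset\PD_m$ such that for $S\in B$, every $t\in\Lambda(S)$ is within $\delta/3$ of a unique $t_0\in\Lambda(S_0)$. The number $u_B(S)=t-t_0$ does not depend on $t$. Indeed, for a second choice $t'$, the elements $t-t'$ and $t_0-t_0'$ of $G$ differ by less than $\delta$. By semicontinuity $u_B$ is continuous. On $B\cap B'$ the function $u_B-u_{B'}$ takes finitely many values, so it is constant. As $\PD_m$ is simply connected, there is a continuous function $u$ on $\PD_m$ that differs from each $u_B$ by a constant.

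The continuous function $\log\det\Sigma-u(S)$ on $\Gamma_\Theta$ takes finitely many values over each ball, so it is locally constant. But $\Gamma_\Theta$ is connected, since each $(\Sigma,S)$ is joined to $(\Sigma,\Sigma)$ by a segment and $\Theta$ is connected. Thus on $\Gamma_\Theta$ the determinant of $\Sigma$ depends only on $S$.
\end{proof}

\begin{remark}
If $\Theta$ is closed under positive scaling, then every MLE satisfies $\langle S,\Sigma^{-1}\rangle=m$, so all ties are balanced. This accounts for the semi-algebraic cells of the conditional independence model in \cite[Example 1.1]{AH}. The question is thus about models with a fixed scale.
\end{remark}

When the diagram is not semi-algebraic, individual cells show it. We call a matrix \emph{algebraic} if its entries are algebraic numbers.

\begin{prop}\label{prop:arith}
Let $\Theta$ be a smooth Gaussian model defined over the real algebraic numbers, and suppose that $\Gamma_\Theta$ is not semi-algebraic. Then for every algebraic $\Sigma$ in a nonempty open subset of $\Theta$, the cell $\Vor_\Theta(\Sigma)$ has no semi-algebraic description with algebraic coefficients.
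\end{prop}

\begin{proof}
The critical pairs form a manifold of dimension $\dim\PD_m$. By Sard's theorem and cylindrical decomposition, there are finitely many connected open semi-algebraic sets $\mathcal O$, with dense union, over which the critical points form finitely many disjoint smooth branches $\Sigma_i(S)$. We may assume that each of the functions $\det\Sigma_i-\det\Sigma_j$ and $\langle S,\Sigma_i^{-1}-\Sigma_j^{-1}\rangle$ is identically zero or nowhere zero on $\mathcal O$. The gradient of $S\mapsto f(\Sigma_i(S),S)$ is $\Sigma_i^{-1}$, so for $i\neq j$ they cannot both vanish identically. Hence no tie over $\mathcal O$ is balanced.

Let $\Sigma\in\hat\Theta(S)$ and $\Sigma'\neq\Sigma$. The function $f(\Sigma',\cdot)-f(\Sigma,\cdot)$ is affine, positive at $\Sigma$ and nonnegative at $S$. So $\Sigma$ is the only MLE on the segment $[\Sigma,S)$, and if $\Sigma'$ ties with $\Sigma$ at $S$, then $\Sigma$ is not an MLE on the continuation beyond $S$. By the first fact and semicontinuity, $\Gamma_\Theta$ is the closure of its part over the sets $\mathcal O$. If there were no ties over these sets, a single branch would be optimal on each, and $\Gamma_\Theta$ would be semi-algebraic. So some $S_0\in\mathcal O$ has a tie, involving say $\Sigma_0=\Sigma_i(S_0)$.

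Take a short segment in $\mathcal K_\Theta(\Sigma_0)\cap\mathcal O$ through $S_0$, such that branch $i$ is the only optimum at one end and is not optimal at the other. For algebraic $\Sigma$ near $\Sigma_0$, there is a nearby segment in $\mathcal K_\Theta(\Sigma)\cap\mathcal O$ with algebraic endpoints and the same properties, on which $\Sigma_i\equiv\Sigma$. It leaves the cell at a point $S$ where $\Sigma$ ties with some $\Sigma_j(S)$. If the cell had algebraic coefficients, then $S$ and $\Sigma_j(S)$ would be algebraic. The equation $\det\Sigma/\det\Sigma_j=\exp\langle S,\Sigma_j^{-1}-\Sigma^{-1}\rangle\neq1$ would then contradict the Hermite--Lindemann theorem, which says that $e^\alpha$ is transcendental for algebraic $\alpha\ne0$.
\end{proof}

\section{Bounded covariance models}\label{sec:bounded}

A covariance model is the intersection of $\PD_m$ with an affine space. If it is bounded, then the determinant attains a maximum on it, and a linear change of variables moves the maximizer to $I$. So from now on
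$$\Theta=(I+\LL)\cap\PD_m,\qquad \tr N=0\ \text{ for all }N\in\LL .$$
Both families in Theorem \ref{thm:main} have this form. By the inequality of arithmetic and geometric means, $I$ is the only point of $\Theta$ with determinant $1$. Near $I$ we have
\begin{equation}\label{eq:series}
f(I+N,S)=\tr S+\sum_{j\geq1}(-1)^j\big\langle S-\tfrac1jI,\,N^j\big\rangle .
\end{equation}
If $\LL=\LL'\oplus\LL''$ and $\LL'\LL''=0$, then $f(I+N'+N'',S)=f(I+N',S)+f(I+N'',S)-\tr S$, and determinants multiply. Hence all ties are balanced for $\LL$ if and only if this holds for both summands. We may therefore assume that $\LL$ is indecomposable whenever convenient.

\subsection{The cell at the center}

Am\'endola and Zwiernik \cite[Section 4.1]{AZ} computed the critical points of the $3\times3$ correlation model along the ray $\lambda I$. We follow such rays in an arbitrary bounded model. The next lemma is a form of Landau's principle that a cubic term makes a phase transition discontinuous \cite[Chapter XIV]{LL}. Let $\LL^{(2)}$ be the span of the squares of elements of $\LL$.

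\begin{lemma}\label{lem:center}
Suppose that all ties are balanced.
\begin{enumerate}
\item If $S\in\PD_m\cap\LL^\perp$ and $\langle S-\frac12I,N^2\rangle\geq0$ for all $N\in\LL$, then $\hat\Theta(S)=\{I\}$.
\item If $C\in\LL^\perp$ and $V$ maximizes $\langle C,N^2\rangle$ on the unit sphere of $\LL$, then $\langle C,V^3\rangle=0$.
\item We have $\LL^{(2)}\perp\LL$, and $N^3\in\LL+\LL^{(2)}$ for all $N\in\LL$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By (\ref{eq:series}), $I$ is a nondegenerate local minimum of $f(\cdot,\lambda S)$ for every $\lambda>1$. Write $f(\Sigma,\lambda S)=f(\Sigma,2S)+(\lambda-2)\langle S,\Sigma^{-1}\rangle$. The first term is bounded below and has a local minimum at $I$. The function $\langle S,\Sigma^{-1}\rangle$ is strictly convex on $\Theta$ with minimum at $I$. So $I$ is an MLE for large $\lambda$.

The set of $\lambda>1$ with $I\in\hat\Theta(\lambda S)$ is closed in $(1,\infty)$. For such $\lambda$ there is no other MLE, since no other point has determinant $1$. For nearby $\lambda$ all MLEs are then close to $I$, where $I$ is the only critical point. So the set is also open, and it equals $(1,\infty)$. Letting $\lambda\to1$ shows that $I$ is an MLE for $S$, and again it is the only one.

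For $S$ as in (1), the expansion (\ref{eq:series}) now shows that
\begin{equation}\label{eq:cubic}
\langle S-\tfrac12I,N^2\rangle=0\quad\Longrightarrow\quad\langle S-\tfrac13I,N^3\rangle=0 .
\end{equation}
Taking $S=I/2$ gives $\tr N^3=0$ on $\LL$, and polarizing gives $\LL^{(2)}\perp\LL$. For (2), apply (\ref{eq:cubic}) to $N=V$ and $S=\frac12I+\epsilon(\langle C,V^2\rangle I-C)$ with $\epsilon>0$ small. Finally, if $C\perp\LL+\LL^{(2)}$, then every unit vector is a maximizer in (2). So $C$ is orthogonal to all cubes, which completes (3).
\end{proof}

\begin{theorem}\label{thm:cube}
Let $\Theta$ be a colored correlation model or a sign-symmetric model. If $\Gamma_\Theta$ is semi-algebraic, then $\LL$ is cube-closed.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:criterion} and Lemma \ref{lem:center}(3), it suffices to show that $\tr(N^3U^2)=0$ for all $N,U\in\LL$. In a sign-symmetric model, conjugation by $J$ shows that this trace equals its negative.

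For a colored model, let $A_1,\dots,A_d$ be the nonnegative basis, scaled to be orthonormal. Join $i$ and $j$ if $A_iA_j\neq0$. The components of this graph decompose $\LL$ into colored models, so we may assume that the graph is connected. Put $C=(A_1+\dots+A_d)^2$, which lies in $\LL^{(2)}\subseteq\LL^\perp$. The matrix of the quadratic form $\langle C,N^2\rangle$ has entries
$$\tr(CA_iA_j)\ \geq\ \tr(A_jA_iA_iA_j)\ \geq\ 0,$$
and these are positive on the edges of the graph. By the Perron--Frobenius theorem, the form has a maximizer $V=\sum v_iA_i$ on the unit sphere with all $v_i>0$. Now $\langle C,V^3\rangle$ is a combination, with positive coefficients, of all the nonnegative numbers $\tr(A_{i_1}\cdots A_{i_5})$. It is zero by Lemma \ref{lem:center}(2), so all these numbers vanish.
\end{proof}

\subsection{Cube-closed spaces}

Let $\LL$ be cube-closed. By polarization it contains the sum $\{A,B,C\}$ of the six products of any $A,B,C\in\LL$. In particular it is stable under
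$$T_N:U\mapsto N^2U+NUN+UN^2\qquad(N\in\LL).$$
Hence it contains all odd powers of $N$, and so all odd functions of $N$. A \emph{tripotent} is a nonzero $V\in\LL$ with $V^3=V$. Two tripotents are \emph{orthogonal} if their product is zero. Applying odd functions to $N$ writes it as $\sum\tau_jV_j$ with orthogonal tripotents $V_j$, where the $\tau_j^2$ are the distinct nonzero eigenvalues of $N^2$. Tripotents have trace zero. So the spectrum of $N$ is symmetric about $0$, and $\Theta-I$ is the open unit ball of $\LL$ in the operator norm.

The rank $r$ of $\LL$ is the largest number of pairwise orthogonal tripotents. A \emph{frame} is a family $V_1,\dots,V_r$ of that size. Given a frame, put $P_j=V_j^2$, $P_0=I-\sum_{j\ge1} P_j$ and $U_{ij}=P_iUP_j$. Define
$$\LL_{jj}=\{U\in\LL:U=U_{jj}\},\qquad \LL_{ij}=\{U\in\LL:U=U_{ij}+U_{ji}\}\quad(i\neq j).$$
For Jordan triple systems the following is the classical Peirce decomposition \cite{Loos}. We give a proof because closure under cubes is a weaker hypothesis.

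\begin{lemma}\label{lem:peirce}
Let $\LL$ be cube-closed of rank $r$. Every element of $\LL$ lies in the span of a frame. For any frame, the following hold.
\begin{enumerate}
\item For $j\geq1$, the space $\LL_{jj}$ has a Euclidean norm with $y^2=|y|^2P_j$.
\item $\LL$ is indecomposable if and only if $\LL_{ij}\neq0$ for all $1\le i<j\le r$.
\end{enumerate}
Suppose moreover that $\LL$ is indecomposable and $r\geq2$.
\begin{enumerate}\setcounter{enumi}{2}
\item We have $\LL=\bigoplus_{0\leq i\leq j}\LL_{ij}$ with $\LL_{00}=0$, and $NUN\in\LL$ for all $N,U\in\LL$. The projections $P_1,\dots,P_r$ have a common rank $2k$, and $\LL_{11},\dots,\LL_{rr}$ have a common dimension $c$.
\item Let $1\le i<j$. For $b\in\LL_{ij}$, the map $\beta_b(y)=byb$ sends $\LL_{ii}$ to $\LL_{jj}$ and multiplies norms by a constant. There are $b\in\LL_{ij}$ with $b^2=P_i+P_j$, and the isometries $\beta_b$ that they define include a full coset of $SO(c)$.
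\end{enumerate}
\end{lemma}

\begin{proof}
The $N$ for which $N,N^3,\dots,N^{2r-1}$ are independent are dense, and each lies in the span of a frame. Frames form a compact set, which gives the first claim.

Since the frame has maximal size, every element of $\LL_{jj}$ is a multiple of a tripotent. The rank of such a nonzero matrix $y$ is $\tr y^2/\|y\|_{\rm op}^2$, which is continuous and hence constant. This proves (1).

For a tripotent $V$, the kernel of $T_V$ on symmetric matrices has spectral projection $U\mapsto(I-V^2)U(I-V^2)$. So this map preserves $\LL$. With $V=\sum V_j$ we get $U_{00}\in\LL$, and then $U_{00}=0$ by maximality. Omitting $V_i$ from the sum gives $U^{(i)}:=U_{ii}+U_{i0}+U_{0i}\in\LL$. For distinct $i,j\geq1$, the map
$$\iota:U\mapsto\{V_i,U,V_j\}=V_iUV_j+V_jUV_i$$
preserves $\LL$, and so does $\iota^2:U\mapsto U_{ij}+U_{ji}$.

Call $i$ and $j$ \emph{linked} if $\LL_{ij}\neq0$. In that case pick $0\neq b\in\LL_{ij}$ with $\iota b=\pm b$. After changing the sign of $V_j$ if necessary, $b$ commutes with $V=V_i+V_j$. Then
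$$(sV_i+tV_j+b)^2=(sP_i+tP_j+Vb)^2 .$$
For $t>s\gg0$, maximality of the frame shows that $sP_i+tP_j+Vb$ has at most two distinct nonzero eigenvalues. Each distinct nonzero singular value of the block $b_{ij}$ contributes two eigenvalues outside $[s,t]$, and a kernel or cokernel of that block contributes $s$ or $t$. So the block is square with a single singular value, and after scaling $b^2=P_i+P_j$.

If $b\in\LL_{ij}$ and $b'\in\LL_{jl}$ are normalized in this way, with $i,j,l$ distinct, then the $(i,l)$ block of $\{b,V_j,b'\}$ is $bV_jb'\neq0$. So being linked is transitive. If $i$ and $j$ are not linked, then the $(i,j)$ block $V_iU_{i0}W_{0j}$ of $\{V_i,U^{(i)},W^{(j)}\}$ vanishes for all $U,W\in\LL$. This says that $U^{(i)}W^{(j)}=0$. Thus the classes of linked indices decompose $\LL$. Conversely, if $\LL$ is decomposable, then by maximality each $V_j$ lies in one summand and each summand contains some $V_j$. Indices from different summands are not linked. This proves (2).

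Now let all pairs be linked, and let $b\in\LL_{ij}$ satisfy $b^2=P_i+P_j$. Then $P_i$ and $P_j$ have equal rank, which is even since $\tr V_i=0$. We have $T_bU^{(i)}-U^{(i)}=U_{ii}+bU_{ii}b$. Taking the $(i)$-part of this element gives $U_{ii}\in\LL$, which proves the decomposition in (3). For $n\in\LL_{jj}$ of norm one, (1) gives
$$\sigma_n(y):=nyn=2(n\cdot y)n-y\qquad(y\in\LL_{jj}).$$
So $NUN\in\LL$ for $N$ in the span of the frame. Since the frame was arbitrary, this holds for all $N$.

For any $b\in\LL_{ij}$ and $y\in\LL_{ii}$, the matrix $byb$ is the $(j,j)$ block of $T_by$, so it lies in $\LL_{jj}$. Taking determinants of blocks gives $|byb|^{2k}=(\det b_{ij})^2|y|^{2k}$. Hence $\beta_b$ scales norms by a constant, and by symmetry $\dim\LL_{ii}=\dim\LL_{jj}$. Finally, let $b^2=P_i+P_j$, and let $n\in\LL_{ii}$ and $n'\in\LL_{jj}$ have norm one. Then $b'=nbn'+n'bn\in\LL_{ij}$ has the same square as $b$, and
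$$\beta_{b'}=\sigma_{n'}\beta_b\sigma_n=\beta_b\,\sigma_{\beta_b^{-1}n'}\,\sigma_n .$$
Products of two maps $\sigma_n$ are products of two reflections, and these generate $SO(c)$.
\end{proof}

In the situation of (3), $\LL$ is reduced if and only if $c=1$ for some frame. Indeed, if $c=1$, then $V_1$ is determined up to a scalar by its column space. If $c\geq2$ for all frames, then any nonzero $\sum\tau_jV_j$ can be changed, keeping its column space, by rotating one of its terms inside $\LL_{jj}$.

\section{Models with semi-algebraic diagrams}\label{sec:yes}

The positive results come from a hidden convexity. The next lemma is a standard relative of the Toeplitz--Hausdorff theorem. For the rank reduction in its proof see \cite{Bar}, and for the extra constraint allowed over $\CC$ see \cite{BE}.

\begin{lemma}\label{lem:TH}
Let $q_1,\dots,q_s,e$ be real quadratic forms with $s\leq2$, or complex Hermitian forms with $s\leq3$. Suppose that $e$, or some linear combination of the $q_i$, is positive definite. For any vectors $x',x''$ and $0<\theta<1$, there is a vector $x$ with
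$$q_i(x)=\theta q_i(x')+(1-\theta)q_i(x'')\ \text{ for all }i,\qquad e(x)\leq\theta e(x')+(1-\theta)e(x'').$$
\end{lemma}

\begin{proof}
View the forms as linear functions of $xx^*$, and put $X=\theta x'x'^*+(1-\theta)x''x''^*$. We are done if $X$ has rank at most one. Otherwise the self-adjoint matrices supported on the range of $X$ form a real space of dimension $3$ in the real case and $4$ in the complex case. It contains some $H\neq0$ with all $q_i(H)=0$ and $e(H)\leq0$. By hypothesis $H$ is not positive semidefinite. So $X+tH=xx^*$ for some $t>0$ and some $x$.
\end{proof}

\subsection{Rank one}

Let $\LL$ be cube-closed of rank one. As in the proof of Lemma \ref{lem:peirce}(1), all nonzero elements have the same matrix rank $2k$. So $N^3=|N|^2N$ for the Euclidean norm $|N|^2=\tr N^2/2k$, and $\Theta$ is the ellipsoid $|N|<1$. We obtain
$$f(I+N,S)=\tr S+k\log(1-|N|^2)+E(N,S),\qquad E(N,S)=\frac{\langle S,N^2-N\rangle}{1-|N|^2}.$$
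The following description parallels the optimality conditions for the trust region problem \cite{MS}.

\begin{theorem}\label{thm:rank1}
If $\LL$ is cube-closed of rank one, then all ties are balanced and every cell is a spectrahedron:
$$\Vor_\Theta(I+N)=\big\{S\in\mathcal K_\Theta(I+N):\ \langle S,U^2\rangle\geq(k-E(N,S))\,|U|^2\ \text{ for all }U\in\LL\big\}.$$
\end{theorem}

\begin{proof}
Represent $N$ by $\pm x$, where $x=(x_0,x_1)=(1,N)/\sqrt{1-|N|^2}\in\RR\oplus\LL$. Consider the quadratic forms $\nu=x_0^2-|x_1|^2$, $a=x_0^2$ and $e=\langle S,x_1^2-x_0x_1\rangle$. We must minimize $e-k\log a$ subject to $\nu=1$, and $\det(I+N)=a^{-k}$. Since $2a-\nu$ is positive definite, Lemma \ref{lem:TH} applies to $\nu,a,e$. By strict concavity of the logarithm, all minimizers have the same value of $a$.

The same lemma, with $\theta$ near $1$, shows that a minimizer $\bar x$ also minimizes the linearization $e-ka/a(\bar x)$ on $\{\nu=1\}$. The converse holds by concavity. After clearing denominators, $I+N$ is therefore an MLE if and only if the quadratic polynomial
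$$U\mapsto\langle S,U^2-U\rangle-k(1-|N|^2)+(k-E(N,S))(1-|U|^2)$$
is nonnegative for $|U|<1$. It vanishes at $U=N$. So the condition says that its gradient at $N$ is zero, which means $S\in\mathcal K_\Theta(I+N)$, and that it is convex.
\end{proof}

For the bivariate model at a correlation $x\neq0$, the inequality in the theorem reduces to $s_{12}/x\geq0$. At $x=0$ it reads $\tr S\geq1$. This is the description found in \cite[Section 5.1]{AH}.

\subsection{Rank two}

We use a theorem of Mostow \cite{Mos}: if a space $\LL$ of symmetric matrices satisfies $[N,[N,U]]\in\LL$ for all $N,U\in\LL$, then $gMg\in\exp\LL$ for all $g,M\in\exp\LL$.

\begin{theorem}\label{thm:rank2}
Let $\LL$ be cube-closed, indecomposable, of rank two and not reduced. Then all ties are balanced.
\end{theorem}

\begin{proof}
Let $\Sigma',\Sigma''\in\hat\Theta(S)$. We will place both in a product of two balls, on which $f$ is expressed by four Hermitian forms.

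\emph{Step 1: moving $\Sigma'$ to the center.} Let $\gamma(N)=(I-N)(I+N)^{-1}$, so that $(I+N)^{-1}=(I+\gamma(N))/2$. Since $\log\gamma$ is an odd function, $\gamma$ maps $\Theta-I$ bijectively onto $\exp\LL$. By Lemma \ref{lem:peirce}(3), $[N,[N,U]]=T_NU-3NUN$ lies in $\LL$. Put $g=\gamma(\Sigma'-I)^{1/2}$ and $Z=I-\Sigma'$, so that $g^{-2}=\gamma(Z)$. By Mostow's theorem,
$$\Sigma^{-1}=\tfrac12\big(I+g\gamma(Y)g\big)=g(I+Z)^{-1}(I-ZY)(I+Y)^{-1}g$$
parametrizes $\Theta$ by the open unit ball of $\LL$, and $Y=0$ gives $\Sigma'$. Choose a frame whose span contains the parameter of $\Sigma''$. From now on we restrict to $Y=y_1+y_2$, with $y_j\in\LL_{jj}$ and $|y_j|<1$. Up to an additive constant,
\begin{equation}\label{eq:biball}
f=-k\log\Delta+e,\qquad \Delta=\frac{\det(I-ZY)^{1/k}}{(1-|y_1|^2)(1-|y_2|^2)},\qquad e=\tfrac12\big\langle gSg,\gamma(Y)-P_0\big\rangle,
\end{equation}
and $\det\Sigma$ is a constant multiple of $\Delta^{-k}$.

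\emph{Step 2: light cone coordinates.} Give $\RR\oplus\LL_{jj}\oplus\RR$ the Lorentz form $Q(\alpha,y,\alpha')=\alpha\alpha'-|y|^2$, and write $(\mu\,|\,\mu')=Q(\mu+\mu')-Q(\mu)-Q(\mu')$. The map
$$y_j\mapsto\hat y_j=(1,y_j,|y_j|^2)/(1-|y_j|^2)$$
identifies the open unit ball with the set of forward null vectors on which the linear form $\nu_j=\alpha-\alpha'$ equals $1$. The $(j,j)$ block of $\gamma(Y)$ is the image of $\hat y_j$ under the linear map $(\alpha,y,\alpha')\mapsto(\alpha+\alpha')P_j-2y$. This map takes nonzero forward null vectors to nonzero positive semidefinite matrices. So $e=e_1(\hat y_1)+e_2(\hat y_2)$, where each $e_j$ is linear and positive on nonzero forward null vectors.

Let $z_1,z_2,b$ be the components of $Z$ in $\LL_{11},\LL_{22},\LL_{12}$, and let $\rho\geq0$ be the factor by which $\beta_b$ scales norms. For $y_1,y_2\neq0$ put $w_j=y_j/|y_j|^2-z_j$. On the range of $P_1+P_2$, the inverse of $Y$ minus the compression of $Z$ is $w_1+w_2-b$. For $w_1\ne0$, a Schur complement gives
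\begin{align*}
\det(I-ZY)^{1/k}&=|y_1|^2|y_2|^2|w_1|^2\,\big|w_2-\beta_b(w_1)/|w_1|^2\big|^2\\
&=|y_1|^2|y_2|^2\big(|w_1|^2|w_2|^2-2\beta_b(w_1)\cdot w_2+\rho^2\big).
\end{align*}
The Lorentz transformation $R_j(\alpha,y,\alpha')=(\alpha',\ y-\alpha'z_j,\ \alpha-2y\cdot z_j+\alpha'|z_j|^2)$ sends $(1,y_j,|y_j|^2)$ to $|y_j|^2(1,w_j,|w_j|^2)$. Put $B(\alpha,w,\alpha')=(\alpha',\beta_b(w),\rho^2\alpha)$. By continuity, for all $y_1,y_2$ we have
\begin{equation}\label{eq:Delta}
\Delta=(BR_1\hat y_1\,|\,R_2\hat y_2).
\end{equation}

\emph{Step 3: Hermitian forms.} Since $\LL$ is not reduced, the Lorentz spaces have dimension $c+2\geq4$. A four-dimensional Lorentz space is isometric to the space of Hermitian $2\times2$ matrices with the form $\det$. There the forward null vectors are the matrices $\psi\psi^*$ with $\psi\in\CC^2$, and
$$(\psi_1\psi_1^*\,|\,\psi_2\psi_2^*)=|\det(\psi_1,\psi_2)|^2.$$

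If $\rho>0$, then $BR_1$ and $R_2$ are linear isomorphisms that preserve forward null cones. Choose a four-dimensional subspace containing the values of $BR_1\hat y_1$ and $R_2\hat y_2$ at both $\Sigma'$ and $\Sigma''$. It is Lorentzian because $\Delta>0$. Restrict both vectors to this subspace, and write them as $\psi_1\psi_1^*$ and $\psi_2\psi_2^*$.

If $\rho=0$, then (\ref{eq:Delta}) reads $\Delta=(\hat y_1|\zeta_1)(\hat y_2|\zeta_2)$, with the forward null vectors $\zeta_j=R_j^{-1}(1,0,0)$. Restrict $\hat y_j$ to a four-dimensional subspace containing $\zeta_j$ and its own values at $\Sigma'$ and $\Sigma''$. This subspace is again Lorentzian, and we write $\hat y_j=\psi_j\psi_j^*$.

In both cases $\Delta=|\psi_1^TA\psi_2|^2$ for a complex $2\times2$ matrix $A$. In the variable $x=(\bar\psi_1,\psi_2)\in\CC^4$, the functions $\nu_1$, $\nu_2$, $a=\mathrm{Re}\,(\psi_1^TA\psi_2)$ and $e$ are Hermitian forms, and $e$ is positive definite. Every $x$ with $\nu_1=\nu_2=1$ represents a point of $\Theta$, at which $\sqrt\Delta\geq a(x)$. Represent $\Sigma'$ and $\Sigma''$ by $x'$ and $x''$, with phases chosen so that equality holds. Lemma \ref{lem:TH} gives a point of $\Theta$ with
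$$\sqrt\Delta\geq\tfrac12\big(\sqrt{\Delta'}+\sqrt{\Delta''}\big),\qquad e\leq\tfrac12(e'+e'').$$
If $\Delta'\neq\Delta''$, then by (\ref{eq:biball}) this point has a smaller value of $f$ than the two MLEs. Hence $\Delta'=\Delta''$, and the tie is balanced.
\end{proof}

\section{Models with transcendental diagrams}\label{sec:no}

We now find an unbalanced tie in every remaining cube-closed model. We first construct one for a system of coupled unit vectors, and then transfer it to the likelihood by two perturbations. For this we need a kind of tie that survives perturbation.

\begin{definition}
Let $X$ be a compact metric space, and let $\phi_t(x)$ and $\eta_t(x)$ be continuous functions of $(t,x)\in[-1,1]\times X$. The pair $(\phi,\eta)$ is a \emph{switch} if there are open sets $X_+,X_-\subset X$ with disjoint closures such that
\begin{enumerate}
\item for every $t$, all minimizers of $\phi_t$ lie in $X_+\cup X_-$;
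\item all minimizers of $\phi_1$ lie in $X_+$, and all minimizers of $\phi_{-1}$ lie in $X_-$;
\item if $x_+\in X_+$ and $x_-\in X_-$ minimize the same $\phi_t$, then $\eta_t(x_+)\neq\eta_t(x_-)$.
\end{enumerate}
\end{definition}

The situation in (3) does occur. Indeed, the parameters $t$ with a minimizer in $X_+$ and those with a minimizer in $X_-$ form two nonempty closed sets that cover $[-1,1]$. Moreover, any pair uniformly close to a switch is a switch, since limits of minimizers are minimizers.

\subsection{Coupled unit vectors}

Assume that $r\geq3$, or that $r=2$ and $c=1$. Let $G$ be the graph on $\{1,\dots,r\}$ with edges $12,13,\dots,1r$, and with the further edge $23$ if $c\geq2$. Put $O_{1j}=I_c$. If $c\geq2$, let $O_{23}\in O(c)$ have a fixed space $F$ of dimension one or two. If $c=1$, put $F=\RR$. For unit vectors $n_1,\dots,n_r\in\RR^c$ and each edge $ij$, write $d_{ij}(n)=|O_{ij}n_i-n_j|^2$.

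\begin{lemma}\label{lem:spins}
Let $\kappa_{ij}>0$ and $\kappa'_{ij}\in\RR$, and let $\omega_1,\dots,\omega_r\in\RR$ be not all equal. There are vectors $h_j\in\RR^c$, depending continuously on $t$, such that
$$\phi_t=\sum_{ij\in G}\kappa_{ij}d_{ij}-\sum_jh_j\cdot n_j,\qquad \eta_t=\sum_{ij\in G}\kappa'_{ij}d_{ij}+\sum_j\omega_j\,h_j\cdot n_j$$
is a switch on the product of $r$ unit spheres.
\end{lemma}

\begin{proof}
Choose $p\in\RR^r$ with $\sum p_j=0$ and $\sum\omega_jp_j\neq0$. Let $v\in F$ be a unit vector. Let $X_\pm$ be small neighborhoods of $\pm(v,\dots,v)$, and let $\epsilon>0$ be small. The function $\sum\kappa_{ij}d_{ij}$ vanishes exactly when $n_1=\dots=n_r\in F$, and it grows quadratically away from this set. We will take $h_j=O(\epsilon)$, so all minimizers will lie within $O(\epsilon)$ of this set.

If $\dim F=1$, put $h_j=\epsilon(p_j+t)v$. All minimizers tend to $\pm(v,\dots,v)$ as $\epsilon\to0$.

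If $\dim F=2$, then $r\geq3$. Complete $v$ to an orthonormal basis $v,u$ of $F$. Near the zero set, describe $n_j$ by its component $z_j\in F^\perp$ and the angle $\theta+\alpha_j$ from $v$ of its component in $F$, where $\sum\alpha_j=0$. The quadratic part of $\sum\kappa_{ij}d_{ij}$ is $\alpha^TL\alpha$ plus a positive definite form in $z$. Here $L$ is a weighted Laplacian of $G$, which is positive definite on the hyperplane $\sum\alpha_j=0$. This hyperplane has dimension at least two. So it contains a vector $q$ that is orthogonal to $p$ and longer than $p$, in the inner product given by $L^{-1}$. Put $h_j=\epsilon((p_j+t)v+q_ju)$. Then
$$\sum h_j\cdot n_j=\epsilon rt\cos\theta+\epsilon\,\alpha^T(q\cos\theta-p\sin\theta)+O\big(\epsilon(|\alpha|^2+|z|^2)\big).$$
Minimizing $\phi_t$ over $\alpha$ and $z$ leaves
$$-\epsilon rt\cos\theta-\frac{\epsilon^2}{4}\big(q^TL^{-1}q\,\cos^2\theta+p^TL^{-1}p\,\sin^2\theta\big)+O(\epsilon^3).$$
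Comparing with $\theta=0$ and $\theta=\pi$ shows that minimizers have $\sin^2\theta=O(\epsilon)$. So again they tend to $\pm(v,\dots,v)$, uniformly in $t$.

In both cases, a minimizer in $X_\pm$ has $\phi_t=\mp\epsilon rt+O(\epsilon^2)$, while the two points $\pm(v,\dots,v)$ have the values $\mp\epsilon rt$. This gives (1) and (2), and it shows that $t=O(\epsilon)$ in the situation of (3). Since $d_{ij}=O(\epsilon^2)$ at minimizers, we then have $\eta_t(x_\pm)=\pm\epsilon\sum\omega_jp_j+o(\epsilon)$. This proves (3).
\end{proof}

\subsection{Unbalanced ties}

\begin{theorem}\label{thm:no}
Let $\LL$ be cube-closed and indecomposable. If it has rank at least three, or has rank two and is reduced, then the model has an unbalanced tie.
\end{theorem}

\begin{proof}
Suppose that all ties are balanced. Fix a frame, with $c=1$ if $r=2$. For each edge $ij$ of $G$, choose $b^{ij}\in\LL_{ij}$ with square $P_i+P_j$, and put $O_{ij}=-\beta_{b^{ij}}$. Use $O_{1j}$ to identify $\LL_{jj}$ with $\LL_{11}=\RR^c$. If $c\geq2$, then by Lemma \ref{lem:peirce}(4) we can make $O_{23}$ any element of one component of $O(c)$. Each component contains one of the matrices $\mathrm{diag}(1,\pm1,-1,\dots,-1)$. So we may assume the setting of Lemma \ref{lem:spins}.

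\emph{Step 1: a quartic problem.} Choose distinct $\tau_1,\dots,\tau_r>0$. For vectors $h_j\in\LL_{jj}$ to be fixed below and small $\delta>0$, put
$$C=\sum_j\tau_j^2P_j,\qquad b=\delta\sum_{ij\in G}b^{ij}+\delta^2\sum_j\frac{h_j}{2k\tau_j},\qquad g(N)=\tfrac14\tr(N^2-C)^2-\langle b,N\rangle .$$
For $\delta=0$, the minimizers of $g$ on $\LL$ are the square roots of $C$. They commute with $C$, so they are the matrices $N_0=\sum\tau_jn_j$ with unit vectors $n_j\in\LL_{jj}$. For small $\delta$ all minimizers lie in a thin tube around this set. In the tube we write $N=\sum s_jn_j+W$, where $s_j$ is near $\tau_j$ and $W\in\LL$ has zero diagonal blocks.

For fixed $n$ and $\delta=0$, the quadratic part of $g$ in $(s-\tau,W)$ is
$$2k\sum_j\tau_j^2(s_j-\tau_j)^2+\tfrac14\tr(N_0W+WN_0)^2 .$$
It is positive definite because the $\tau_j$ are positive and distinct, and it does not mix the spaces $\LL_{ij}$. On $\LL_{ij}$ with $1\le i<j$ it equals $\frac14\langle W,(\tau_i^2+\tau_j^2+2\tau_i\tau_j\iota)W\rangle$, where $\iota W=n_iWn_j+n_jWn_i$ is a self-adjoint involution. By the implicit function theorem, $g$ has a unique minimizer $N(n)$ in the fiber of the tube over $n$. At this point $s_j-\tau_j=O(\delta^2)$. The components of $W$ on the edges of $G$ are
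\begin{equation}\label{eq:W}
W^{ij}=2\delta\,\frac{\tau_i^2+\tau_j^2-2\tau_i\tau_j\iota}{(\tau_i^2-\tau_j^2)^2}\,b^{ij}+O(\delta^2),
\end{equation}
and its other components are $O(\delta^2)$. We also have
\begin{equation}\label{eq:iota}
\langle b^{ij},\iota b^{ij}\rangle=4k\,\beta_{b^{ij}}(n_i)\cdot n_j=2k\,(d_{ij}(n)-2).
\end{equation}
Therefore, with ``const'' denoting terms independent of $n$ and $h$,
\begin{equation}\label{eq:g}
g(N(n))=\text{const}+\delta^2\Big(\sum_{ij\in G}\kappa_{ij}d_{ij}-\sum_jh_j\cdot n_j\Big)+O(\delta^3),\qquad\kappa_{ij}=\frac{4k\tau_i\tau_j}{(\tau_i^2-\tau_j^2)^2}.
\end{equation}

Next we expand $\tr N^2=2k\sum s_j^2+\tr W^2$ at $N(n)$. The equation $\partial g/\partial s_j=0$ reads
$$2ks_j(s_j^2-\tau_j^2)=\delta^2\,\frac{h_j\cdot n_j}{\tau_j}-2\tau_j\tr(P_jW^2)-\sum_{i\ge1}\tau_i\tr(n_jWn_iW)+O(\delta^3).$$
Up to $O(\delta^3)$, the terms containing $W$, as well as $\tr W^2$, are fixed linear combinations of the numbers $\langle W^{ij},W^{ij}\rangle$ and $\langle W^{ij},\iota W^{ij}\rangle$. By (\ref{eq:W}), (\ref{eq:iota}) and $\iota^2=1$, each of these is $\delta^2$ times an affine function of $d_{ij}$, up to $O(\delta^3)$. Hence there are constants $\kappa'_{ij}$, independent of $h$, with
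\begin{equation}\label{eq:norm}
\tr N(n)^2=\text{const}+\delta^2\Big(\sum_{ij\in G}\kappa'_{ij}d_{ij}+\sum_j\tau_j^{-2}\,h_j\cdot n_j\Big)+O(\delta^3).
\end{equation}

Now choose $h_j=h_j(t)$ by Lemma \ref{lem:spins} with $\omega_j=\tau_j^{-2}$, and write $b_t$ and $g_t$ for the resulting families. By (\ref{eq:g}), (\ref{eq:norm}) and stability, $(g_t(N(n)),\tr N(n)^2)$ is a switch on the product of spheres for small $\delta$. Fix such a $\delta$. Every minimizer of $g_t$ has the form $N(n)$. Taking the parts of the tube over $X_\pm$, we see that $(g_t,\tr N^2)$ is a switch on any sufficiently large closed ball in $\LL$.

\emph{Step 2: the likelihood.} For small $\epsilon>0$ consider the data
$$S_t=\tfrac12(I-\epsilon^2C)+\epsilon^3b_t .$$
We have $C\in\LL^{(2)}$, $b_t\in\LL$ and $\LL^{(2)}\perp\LL$. So (\ref{eq:series}) becomes
$$f(I+N,S_t)-\tr S_t=\tfrac14\tr N^4-\tfrac{\epsilon^2}{2}\langle C,N^2\rangle-\epsilon^3\langle b_t,N\rangle+O\big(\epsilon^2\|N\|^3+\|N\|^5\big).$$
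By Lemma \ref{lem:center}(1), $\hat\Theta(I/2)=\{I\}$. So the MLEs $I+N$ for $S_t$ tend to $I$ as $\epsilon\to0$, uniformly in $t$. At an MLE the left side is at most $0$, which forces $N=O(\epsilon)$. Take a large closed ball in $\LL$ that contains all the resulting matrices $N/\epsilon$. Uniformly on this ball,
$$\epsilon^{-4}\big(f(I+\epsilon N,S_t)-\tr S_t\big)\to g_t(N)-\tfrac14\tr C^2,\qquad -2\epsilon^{-2}\log\det(I+\epsilon N)\to\tr N^2 .$$
For small $\epsilon$ the two left sides thus form a switch. So some $S_t$ has two MLEs with different determinants, a contradiction.
\end{proof}

\subsection{The classification and its consequences}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:cube}, a semi-algebraic diagram forces $\LL$ to be cube-closed. Summands of a cube-closed space are cube-closed. By Theorem \ref{thm:criterion}, the diagram is semi-algebraic exactly when all ties are balanced for each indecomposable summand. Theorems \ref{thm:rank1}, \ref{thm:rank2} and \ref{thm:no} decide this in every case.
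\end{proof}

\begin{cor}\label{cor:graphs}
Let $\Theta$ be the set of correlation matrices that vanish at the non-edges of a graph. Its diagram is semi-algebraic if and only if the graph is a disjoint union of stars.
\end{cor}

\begin{proof}
We may assume that the graph is connected and has an edge. The space $\LL$ is cube-closed if and only if the ends of every walk of length three are distinct and adjacent. This means that the graph is complete bipartite, say $K_{p,q}$. Then $\LL$ consists of the matrices $\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$ with $X\in\RR^{p\times q}$. The diagonal matrix units $X=E_{jj}$ form a frame in which all indices are linked. So $\LL$ is indecomposable and reduced, of rank $\min(p,q)$.
\end{proof}

We regard a complex or quaternionic Hermitian covariance matrix as a real symmetric matrix of two or four times the size.

\begin{cor}\label{cor:cross}
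Let $\Theta$ consist of the matrices $\left(\begin{smallmatrix}I&X\\X^*&I\end{smallmatrix}\right)\succ0$ with $X\in\mathbb F^{p\times q}$. For $\mathbb F=\RR$, the diagram is semi-algebraic if and only if $\min(p,q)=1$. For $\mathbb F=\CC$ or $\mathbb H$, it is semi-algebraic if and only if $\min(p,q)\leq2$.
\end{cor}

\begin{proof}
The model is sign-symmetric. As above, $\LL$ is cube-closed and indecomposable of rank $\min(p,q)$. Over $\CC$ or $\mathbb H$ it is not reduced, because a term $uv^*$ in the singular value decomposition of $X$ can be replaced by $uiv^*$.
\end{proof}

By Lemma \ref{lem:center}(3), a colored correlation model with a semi-algebraic diagram has no triangle of free entries. This excludes the unrestricted, equicorrelation and Toeplitz correlation models for all $m\geq3$. Proposition \ref{prop:arith} then shows that their cells at the algebraic points of an open set cannot be described with algebraic coefficients. Whether a single cell is semi-algebraic with arbitrary real coefficients, as in the conjecture of \cite{AH}, is a different question that we do not address. Example \ref{ex:intro} shows that the two answers can differ.

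The restriction to our two families was used only in Theorem \ref{thm:cube}. We have not been able to remove it. Parts (2) and (3) of Lemma \ref{lem:center} are not enough, since they also hold for the space of matrices $\left(\begin{smallmatrix}yI&X\\X^T&-yI\end{smallmatrix}\right)$ with $y\in\RR$ and $X\in\RR^{2\times2}$, which is not cube-closed. They do suffice when $\dim\LL=1$, because taking traces in $N^3=\alpha N+\beta N^2$ gives $\beta=0$. We expect that the classification holds in general.

\begin{conj}
Theorem \ref{thm:main} holds for every bounded covariance model $(I+\LL)\cap\PD_m$, normalized so that $\LL$ is traceless.
\end{conj}

\begin{thebibliography}{99}
\bibitem{Al} Y. Alexandr. Boundaries of logarithmic Voronoi cells can be transcendental. arXiv:2608.18434, 2026.
\bibitem{AHeaton} Y. Alexandr and A. Heaton. Logarithmic Voronoi cells. \emph{Algebraic Statistics} 12 (2021), 75--95.
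\bibitem{AH} Y. Alexandr and S. Ho\c sten. Logarithmic Voronoi cells for Gaussian models. \emph{J. Symbolic Comput.} 122 (2024), 102256. arXiv:2203.01487.
\bibitem{ADS} C. Am\'endola, M. Drton and B. Sturmfels. Maximum likelihood estimates for Gaussian mixtures are transcendental. In \emph{Mathematical Aspects of Computer and Information Sciences (MACIS 2015)}, Springer, 579--590.
\bibitem{AZ} C. Am\'endola and P. Zwiernik. Likelihood geometry of correlation models. \emph{Le Matematiche} 76 (2021). arXiv:2012.03903.
\bibitem{Bar} A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. \emph{Discrete Comput. Geom.} 13 (1995), 189--202.
\bibitem{BE} A. Beck and Y. Eldar. Strong duality in nonconvex quadratic optimization with two quadratic constraints. \emph{SIAM J. Optim.} 17 (2006), 844--860.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
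\bibitem{LL} L. D. Landau and E. M. Lifshitz. \emph{Statistical Physics, Part 1}. Third edition, Pergamon, 1980.
\bibitem{Loos} O. Loos. \emph{Bounded Symmetric Domains and Jordan Pairs}. Lecture notes, University of California, Irvine, 1977.
\bibitem{MS} J. J. Mor\'e and D. C. Sorensen. Computing a trust region step. \emph{SIAM J. Sci. Statist. Comput.} 4 (1983), 553--572.
\bibitem{Mos} G. D. Mostow. Some new decomposition theorems for semi-simple groups. \emph{Mem. Amer. Math. Soc.} 14 (1955), 31--54.
\end{thebibliography}

\end{document}
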